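# How many decoys are needed to protect semi-supervised FDR control against hidden clusters of dependent labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

RESET lets an arbitrary learner rescore the winners of a target-decoy competition while controlling the false discovery rate (FDR). It shows the learner a random fraction $s$ of the decoy wins and uses the rest to estimate the number of false discoveries. Its guarantee requires independent null labels, so duplicated hypotheses, such as spectra generated by the same peptide, must be found and merged beforehand.

In this paper we allow the labels to be dependent within unknown clusters of size at most $k$, under a cluster-wise symmetry assumption on the $d$ decoy databases and the target. We ask when FDR control in this larger model is compatible with RESET's power, for every learner, on long discovery lists from independent data. Allowing an arbitrarily small slack in the level, we prove that this is possible **if and only if $d\ge k$ or $s\le 1-1/d$**. Sufficiency comes from a new finite-sample procedure that splits each decoy database at a different rate and extrapolates. Its $d\ge k$ case needs a condition on the false nulls, which holds if they always win, and which we show cannot be dropped. Necessity holds for all procedures that use the winners' scores, features and databases. We also show that, in a realizable model and at a small fixed level, learning a classifier of VC dimension $p$ with this protection takes $\Theta(kp)$ hypotheses with one decoy but $\Theta(k+p)$ with two.

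**Keywords:** false discovery rate control, target-decoy competition, dependence, semi-supervised learning

## 1 Introduction

When testing $m$ null hypotheses, a common goal is to make many discoveries while keeping the FDR, the expected false discovery proportion (FDP), below a level $\alpha$ [4]. Target-decoy competition [6] and the knockoff filter [1] do this without p-values. Each target competes with one or more artificial decoys, and the decoy wins indicate how many of the target wins are false.

In peptide detection the winners are usually reranked by a learner such as Percolator [14]. Freestone et al. found that Percolator can fail to control the FDR [9]. They attributed the failure to *multiplicity*: one peptide can generate several nearly identical spectra, so a label seen in training reveals labels that were meant to be hidden. Multiplicity is a difficulty even without learning [11].

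Their remedy, RESET [8], divides the decoy wins at random into a training set and an estimating set. It controls the FDR for any learner, provided the null labels are independent. Multiplicity is handled before RESET is applied, by merging the spectra of a peptide, and the modified forms of a peptide, into one hypothesis. Any dependence that survives this merging lies outside the guarantee. The authors remark that their single-decoy procedure cannot be trained on unmerged spectra, whereas their two-decoy procedure can be adjusted to allow it. This raises a general question: how many decoys does it take to learn safely when we do not know which labels are dependent?

In this paper we answer that question for unknown clusters whose size is at most a known bound $k$, under the symmetry conditions of Assumption 1. Suppose there are $d$ decoy databases and RESET trains on a fraction $s$ of the decoy wins. We say RESET can be *protected* if some procedure controls the FDR under such clusters and, on independent data, essentially matches RESET's long discovery lists. Theorem 2 shows that this is possible for every learner exactly when

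$$d\ge k\qquad\text{or}\qquad s\le 1-1/d .$$

Thus single-decoy RESET cannot be protected even against pairs. Two-decoy RESET with its default $s=1/2$ can be protected for every $k$, and for $k\ge3$ no larger $s$ can. With $k$ decoys, the learner may see all but an arbitrarily small fraction of the decoy wins.

The last fact rests on an algebraic observation. Given what the learner sees, the probability that a given database won a true null is a polynomial of degree at most $k$ in the rate at which that database's wins are hidden. The target is the database whose wins are always hidden. Hence $k$ decoy databases, hidden at different rates, let us extrapolate to the target.

Earlier work treats different settings. AdaPT [17], Adaptive Knockoffs [19] and the general form of RESET [10] allow arbitrary learners but assume conditionally independent nulls. The multi-decoy guarantees of [7, 16] assume that each null's scores can be permuted separately. The methods of [13, 18] allow dependence whose structure is known. The robustness bounds of [2, 21] use the conditional odds of one null label given the others, which are unbounded for duplicates. Zhang [21] also proves an impossibility result under dependence, for monotone rules based on the two tail counts. Our lower bounds apply to all procedures that use the data of Section 2.1, and they locate the exact number of decoys at which the obstruction disappears.

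## 2 The RESET-X (RESET with eXtrapolation) procedure

### 2.1 Competition with hidden clusters

Each hypothesis $H_i$ has a target, from database $0$, and one decoy from each of the databases $1,\dots,d$. Let $J_i\in\{0,\dots,d\}$ be the database that wins the competition. We call $i$ a target win if $J_i=0$ and a decoy win otherwise. Let $X$ collect all the winning scores and features, and let $N$ be the set of true nulls, which may be random. A *procedure* is any, possibly randomized, function of $(X,J)$ that returns a discovery list $R$.

**Assumption 1.** *There is a possibly random partition $\mathcal P$ of the hypotheses into clusters of size at most $k$, each containing only true nulls or only false nulls. Conditional on $(X,N,\mathcal P)$:*

- *(a) the law of $J$ is unchanged when a permutation of $\{0,\dots,d\}$ is applied to the values of $J$ in any one cluster of true nulls;*
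- *(b) $J$ is constant on each cluster of false nulls, and its law is unchanged when a permutation of $\{1,\dots,d\}$ is applied to its value on any one such cluster.*

We write $\mathcal A_k$ for the class of distributions satisfying this assumption. The analyst knows $k$ but not $\mathcal P$.

When $k=1$, part (a) is RESET's assumption of independent null labels. For larger $k$ it allows *duplicates*, which share one winner, as well as any other symmetric dependence within a cluster. Part (b) holds whenever the false nulls are all target wins. It is no restriction when $d=1$, since the false nulls can then be taken as singletons.

### 2.2 Hidden clusters can mislead RESET

Fix $0<s<1$. RESET$(d,s)$ makes each decoy win a **training decoy** independently with probability $s$. The remaining hypotheses are **pseudo targets**. A *learner* is any rule that ranks the pseudo targets using $X$, the set of training decoys and its own randomness. Among the top $t$ pseudo targets, let $T(t)$ count the target wins, $V(t)$ the true null target wins, and $D(t)$ the decoy wins. RESET reports the target wins up to the largest $t$ for which

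$$\frac{D(t)+1}{d(1-s)}\le\alpha\,T(t).$$

It controls the FDR on $\mathcal A_1$ [8, 10]. The two versions in [8] have $s=1/2$ and $d=1,2$.

Now consider $u$ duplicates that are won by a decoy. They leave no trace in the training set with probability $(1-s)^u$, whereas RESET compensates only for a factor $1-s$. If the learner promotes just those clusters with no training decoy, their false discoveries are underestimated by the factor $(1-s)^{u-1}$.

With one decoy the problem can be undetectable. Divide the hypotheses into known blocks of size $k$, let all false nulls win, and compare two models.

- In **Model I**, each block is equally likely to consist of false nulls or of independent true nulls.
- In **Model II**, a uniformly random subset of each block is one cluster of true null duplicates, and the rest are false nulls.

In both models a block has only target wins with probability $1/2$, and otherwise has uniformly random labels. Yet for large $k$, the blocks without decoy wins contain almost no true nulls in Model I and about one half true nulls in Model II. This resembles the classical confounding of clustering with heterogeneity in point processes [3].

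### 2.3 Splitting each database at its own rate

A **design of order $k$** consists of rates $\varepsilon_1,\dots,\varepsilon_d\in[0,1]$ and real weights $w_1,\dots,w_d$ such that

$$\sum_{j=1}^d w_j\,\varepsilon_j^{\,r}=1\qquad(r=1,\dots,k).\tag{1}$$

Set $\varepsilon_0=1$ and $\omega=\max\{1,|w_1|,\dots,|w_d|\}$. Choose $\delta\in(0,1)$ and put

$$b=2k\omega+\frac{k\omega^2}{\delta}\log\frac{2\omega^2}{\delta^3\alpha}.$$

RESET-X has the following steps.

1. Independently keep each hypothesis $i$ as a pseudo target with probability $\varepsilon_{J_i}$. Otherwise make it a training decoy.
2. Let the learner rank the pseudo targets. As in RESET, it is not told which database a training decoy came from.
3. Let $D_j(t)$ count the wins of database $j$ among the top $t$, and estimate $V(t)$ by $\widehat V(t)=\sum_{j=1}^d w_jD_j(t)$.
4. Report the target wins up to the largest $t$, if any, for which
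$$\widehat V(t)+\delta D(t)+b\le(1-\delta)^2\alpha\,T(t).\tag{2}$$

We say the design has training fraction $s$ if $\sum_{j\ge1}\varepsilon_j=d(1-s)$. We use two kinds of design.

**Extrapolation, for $d\ge k$ and any $s$.** Take distinct rates in $(0,1)$ with mean $1-s$. Then (1) is a Vandermonde system of rank $k$, so it has a solution. For example, when $d=k=2$, the rates $(1/4,1/2)$ give $\widehat V=6D_2-8D_1$. Extrapolating over artificial noise levels is familiar from SIMEX [5]. Here the extrapolation turns out to be exact.

**Hold-out, for $s\le1-1/d$ and any $k$.** Take $\varepsilon_d=w_d=1$, set the other weights to zero, and choose the other rates to obtain the training fraction $s$. This is the natural way to carry out the two-decoy adjustment mentioned in [8], and we do not claim it as new. Separate decoy databases are also given separate roles in [15].

### 2.4 RESET-X controls the FDR and retains RESET's long discovery lists

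All proofs are given in the Supplementary Sections.

**Theorem 1.** *Fix any learner and any design of order $k$ with training fraction $s$.*

*(i) RESET-X controls the FDR at level $\alpha$ on $\mathcal A_k$. If all the weights are nonnegative, Assumption 1(b) is not needed for this.*

*(ii) Suppose the distribution is in $\mathcal A_1$ and $\Delta=(1-\delta)^2\alpha-(1+2d\delta)\alpha'>0$. Then RESET-X can be coupled with RESET$(d,s)$, run with the same learner at level $\alpha'$, so that the following holds with probability at least $1-\delta\alpha$: if RESET reports at least $2b/\Delta$ discoveries, then RESET-X reports all of them.*

The learner is trained only once, and $2b/\Delta$ does not depend on $m$ or on the learner's complexity.

## 3 How many decoys are needed

### 3.1 RESET can be protected exactly when one of the two designs is available

**Definition 1.** RESET$(d,s)$ is *$k$-protectable at level $\alpha$* if, for every learner, every $\alpha'\in(0,\alpha)$ and every $\eta>0$, there are a constant $B$ and a procedure with the following properties for all $m$.

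- The procedure controls the FDR at level $\alpha$ on $\mathcal A_k$.
- For every distribution in $\mathcal A_1$ and every $r\ge B$, its list $R$ satisfies $P(|R|\ge r)\ge P(|R'|\ge r)-\eta$. Here $R'$ is the list of RESET$(d,s)$ at level $\alpha'$.

The protecting procedure need not resemble RESET. It may inspect all of $J$ and use unlimited computation.

**Theorem 2.** *Let $d,k\ge1$ and $s,\alpha\in(0,1)$. Then RESET$(d,s)$ is $k$-protectable at level $\alpha$ if and only if $d\ge k$ or $s\le1-1/d$.*

For necessity we construct two models with identical observable distributions. In the first the labels are independent, and RESET makes linearly many discoveries at a level below $\alpha$. In the second the clusters have size at most $d+1$, and every hypothesis is null with conditional probability greater than $\alpha$. All false nulls win in both models.

Extrapolation uses negative weights, which is why it needs a condition on the false nulls. No other method can dispense with such a condition.

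**Proposition 1.** *Suppose Definition 1 is changed to require FDR control under Assumption 1(a) alone. Then, for $k\ge2$, RESET$(d,s)$ is $k$-protectable at level $\alpha$ if and only if $s\le1-1/d$.*

### 3.2 With too few decoys the loss can be nearly total

The examples that locate the boundary in Theorem 2 can have a small loss of power. The next theorem shows that the loss can also be severe. A *block model* consists of $n$ independent copies of a block of $g$ hypotheses, with $X$ recording only the block of each hypothesis. We say RESET *succeeds at level $\eta$* if, for some learner and some $c>0$, it reports at least $cn$ discoveries with probability tending to one as $n\to\infty$.

**Theorem 3.** *Fix $d\ge1$ and $\eta\in(0,1)$.*

*(i) For every $s\in(1-1/d,1)$ there are a $k$ and a block model in $\mathcal A_1$ in which RESET$(d,s)$ succeeds at level $\eta$, while any procedure with FDR at most $\alpha$ on $\mathcal A_k$ has $P(R\ne\emptyset)\le(2d+3)\alpha$ for every $n$.*

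*(ii) There are an $s<1$ and a block model in $\mathcal A_1$ in which RESET$(d,s)$ succeeds at level $\eta$, while any procedure with FDR at most $\alpha$ on $\mathcal A_{d+1}$ has $P(R\ne\emptyset)\le\alpha/(1-\eta)$ for every $n$.*

A procedure that ignores the data can already report a nonempty list with probability $\alpha$. By part (ii), being one decoy short of $k$ can make it impossible to report one much more often than that.

### 3.3 A second decoy turns a product into a sum

The difference between one and two decoys also matters for simple learners, such as linear classifiers. Let $\mathcal C$ be a class of subsets of the feature space, with VC dimension $1\le p<\infty$ and the usual measurability properties.

Consider the following *realizable models*, all of which lie in $\mathcal A_1$. The winning scores are constant, and the features $x_i$ are i.i.d. from a distribution $\mu$. The hypothesis $H_i$ is false exactly when $x_i\in C^*$, where $C^*\in\mathcal C$ and $\mu(C^*)\ge1/2$. False nulls win, and the winners of the true nulls are independent and uniform. A procedure *learns $\mathcal C$* if, in every such model, it reports at least $m/4$ discoveries with probability at least $0.9$.

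**Theorem 4.** *Let $0<\alpha<1/(4d+8)$. Put $m_*=kp$ if $d=1$, and $m_*=k+p$ if $d\ge2$. There are $c_1,c_2>0$, depending only on $d$ and $\alpha$, with the following property. If $m\ge c_2m_*$, some procedure learns $\mathcal C$ and controls the FDR at level $\alpha$ on $\mathcal A_k$. If $m\le c_1m_*$, none does.*

With one decoy, the mere possibility of duplicates multiplies the required sample size by $k$, even though the data contain none.

## 4 Discussion

Under Assumption 1 there are two ways to preserve RESET's power while guarding against hidden clusters. We can hide one database's worth of decoy wins from the learner, or we can use as many decoy databases as the largest possible cluster has members. Theorem 2 shows that when neither is done, no procedure preserves that power for every learner.

Our results have limitations. The offset $b$ is conservative, and the extrapolation weights grow quickly as $k$ increases or $s$ approaches one. We have not evaluated RESET-X on spectra, and we expect the hold-out design to be the more practical one. The lower bounds do not cover procedures that also use the scores of the losing competitors.

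Finally, for $d\ge2$ the counterexamples behind Theorems 2 and 3 use general symmetric clusters, not only exact duplicates. It would be interesting to find the boundary when exact duplicates are the only form of dependence.

## Supplementary Sections

### S.1 Proof of Theorem 1

The *orbit* of a cluster is the set of vectors obtained from its values of $J$ by the permutations of Assumption 1. Let $\mathcal G$ be generated by $X,N,\mathcal P$, all the orbits, the set of training decoys and the learner's randomness. The ranking is $\mathcal G$-measurable.

Given $X,N,\mathcal P$ and the orbits, invariance makes $J$ uniform on the product of the orbits. Step 1 acts independently on the hypotheses. Hence the clusters are independent given $\mathcal G$.

Put $Y_i=1$ if $J_i=0$, and $Y_i=-w_{J_i}$ otherwise.

**Lemma 1.** *Let $i$ be a pseudo target. If it is a true null, then $E(Y_i\mid\mathcal G)=0$. If it is a false null and a decoy win, then $E(Y_i\mid\mathcal G)\le0$.*

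*Proof.* By (1), every polynomial $F$ of degree at most $k$ with $F(0)=0$ satisfies

$$\sum_{j\ge1}w_jF(\varepsilon_j)=F(1).\tag{3}$$

Suppose $i$ is a true null in the cluster $C$. The orbit divides $C$ into classes that share a winner. Adding empty classes, call them $C_0,\dots,C_d$, with $i\in C_0$. If $C_a$ has $u_a$ pseudo targets and $v_a$ training decoys, let $f_a(y)=y^{u_a}(1-y)^{v_a}$. Given $\mathcal G$, a bijection $\pi$ from classes to databases has probability proportional to $\prod_a f_a(\varepsilon_{\pi(a)})$. Therefore

$$P(J_i=j\mid\mathcal G)\ \propto\ f_0(\varepsilon_j)\,S\big((\varepsilon_l)_{l\ne j}\big),\qquad j=0,\dots,d,$$

where $S(y_1,\dots,y_d)=\sum_{\rho}\prod_{a=1}^df_a(y_{\rho(a)})$ and $\rho$ runs over the permutations of $\{1,\dots,d\}$.

The polynomial $S$ is symmetric, of degree at most $|C|-|C_0|$. It is thus a linear combination of products of power sums, each product having at most that degree. Now

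$$\sum_{l\ne j}\varepsilon_l^r=\Big(\sum_{l=0}^d\varepsilon_l^r\Big)-\varepsilon_j^r ,$$

and the bracket does not depend on $j$. So $S((\varepsilon_l)_{l\ne j})$ is the value at $\varepsilon_j$ of one polynomial of degree at most $|C|-|C_0|$.

It follows that $P(J_i=j\mid\mathcal G)=F(\varepsilon_j)$ for all $j$, with $\deg F\le k$. Also $F(0)=0$, because $u_0\ge1$. Since $\varepsilon_0=1$, equation (3) gives the first claim.

For a false null decoy win, Assumption 1(b) gives $P(J_i=j\mid\mathcal G)\propto\varepsilon_j^u(1-\varepsilon_j)^v$ for $j\ge1$, where $u\ge1$ and $u+v\le k$. The polynomial $y^u(1-y)^v$ is nonnegative at $1$, so (3) gives the second claim. ∎

**Lemma 2.** *Let $Z_1,Z_2,\dots\in[-\omega,\omega]$ be a finite sequence that can be divided into independent groups of size at most $k$. With probability at least $1-\delta\alpha$, we have $\sum_{i\le n}(Z_i-EZ_i)\le\delta n+b$ for all $n$.*

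*Proof.* Let $b'=b-2k\omega$ and $n=kj$. The squared ranges of the groups' contributions to the sum total at most $4\omega^2kn$. By Hoeffding's inequality [12], the sum exceeds $\delta n+b'$ with probability at most

$$\exp\Big(-\frac{(\delta n+b')^2}{2\omega^2kn}\Big)\le e^{-j\delta^2/(2\omega^2)}\,\frac{\delta^3\alpha}{2\omega^2}.$$

These bounds sum over $j\ge1$ to at most $\delta\alpha$. Between multiples of $k$ the sum rises by at most $2k\omega$. ∎

*Proof of (i).* Let $I$ be the set of pseudo targets that are true nulls or decoy wins. It is $\mathcal G$-measurable, because the orbit of a false null cluster shows whether the target won. The top $t$ pseudo targets contain $V(t)+D(t)$ members of $I$, whose $Y_i$ sum to $V(t)-\widehat V(t)$. Apply Lemmas 1 and 2 conditionally on $\mathcal G$. With probability at least $1-\delta\alpha$,

$$(1-\delta)V(t)\le\widehat V(t)+\delta D(t)+b\quad\text{for all }t.\tag{4}$$

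On this event (2) gives FDP $\le(1-\delta)\alpha$. Hence the FDR is at most $\alpha$.

If the weights are nonnegative and (b) is dropped, put the false nulls' winners into $\mathcal G$ and keep only true nulls in $I$. False null decoy wins can only increase the right side of (4), so the same proof applies. ∎

*Proof of (ii).* Write $\tau=d(1-s)$. Condition on $X$, $N$ and the set of decoy wins. In $\mathcal A_1$ the databases of the decoy wins are then independent and uniform on $\{1,\dots,d\}$. So Step 1 makes each decoy win a training decoy independently with probability $s$. We can therefore use the same training set and ranking for both procedures.

Condition on these too. The decoy wins among the pseudo targets then have independent databases, with $P(J_i=j)=\varepsilon_j/\tau$. By (1), $Ew_{J_i}=1/\tau$. Lemma 2 shows that, with probability at least $1-\delta\alpha$,

$$\widehat V(t)\le D(t)/\tau+\delta D(t)+b\quad\text{for all }t.$$

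At RESET's cutoff, $D(t)\le\tau\alpha'T(t)$. The left side of (2) is then at most $(1+2d\delta)\alpha'T(t)+2b$. Hence (2) holds there if $T(t)\ge2b/\Delta$. ∎

### S.2 Block models as symmetric polynomials

We work with symmetric polynomials in $z_0,\dots,z_d$. Let $e_r$ be the elementary symmetric polynomials, so that $e_1=\sum_jz_j$. A monomial symmetric polynomial is the sum of the distinct monomials obtained from one monomial by permuting the variables.

Let $\mathcal K_k$ be the cone of nonnegative combinations of products of monomial symmetric polynomials, where each factor has degree at most $k$. The empty product $1$ is included. This cone is closed under multiplication. It contains every symmetric polynomial of degree at most $k$ with nonnegative coefficients. Write $F\preceq G$ if $G-F\in\mathcal K_k$.

A nonzero $G\in\mathcal K_k$ of degree at most $g$ defines a block of $g$ hypotheses as follows.

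1. Choose one term of the combination, with probability proportional to its value at $(1,\dots,1)$.
2. From each factor choose a monomial $\prod_jz_j^{a_j}$ uniformly. Create a cluster of true nulls in which database $j$ wins $a_j$ times.
3. Fill the block with false nulls that are target wins, and shuffle the $g$ positions uniformly.

The resulting block model lies in $\mathcal A_k$. Up to normalization, $G$ is the generating function of the numbers of true nulls won by the databases. We call unnormalized probabilities *masses*. Because the positions are shuffled, the law of $J$ is determined by the decoy counts $a_1,\dots,a_d$ of the block. Hence **two polynomials that agree at $z_0=1$ give the same observable distribution.**

Let $V$ and $T=g-\sum_{j\ge1}a_j$ count the true null target wins and all target wins in a block. Define the linear operator

$$\mathcal E_\theta G=\Big[\partial_0G-\theta\Big(gG-\sum_{j\ge1}z_j\partial_jG\Big)\Big]_{z_0=1},\qquad\partial_j=\partial/\partial z_j .$$

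Then $\mathcal E_\theta G$ is a positive multiple of $E\big[(V-\theta T)\prod_{j\ge1}z_j^{a_j}\big]$. In particular, its coefficient of $z^a$ is positive exactly when the counts $a$ can occur and, given them, a target win is null with probability greater than $\theta$. Decoy wins are always null in these models.

**Lemma 3.** *(i) Suppose a procedure has FDR at most $\alpha$ in a model where $P(i\in N\mid X,J)\ge\theta$ for every $i$. Then $P(R\ne\emptyset)\le\alpha/\theta$ in every model with the same law of $(X,J)$.*

*(ii) If $G\in\mathcal K_1$ and $\mathcal E_\theta G(1-s,\dots,1-s)<0$, then in the block model of $G$, RESET$(d,s)$ succeeds at level $\theta$ and at some smaller level.*

*Proof.* For (i), conditioning on $(X,J,R)$ gives FDR $\ge\theta P(R\ne\emptyset)$.

For (ii), rank first the blocks with no training decoy. Let $A$ be the event that a given block is one of them, and let $D$ count its decoy wins. The hypothesis says that $E(V1_A)<\theta E(T1_A)$. Given the rest of the block, a true null is $d(1-s)$ times as likely to be a non-training decoy win as to be a target win. So $E(D1_A)=d(1-s)E(V1_A)$. The claim follows from the law of large numbers. ∎

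### S.3 Proof of Theorem 3(i)

Put $\theta_0=1/(2d+3)$. Theorem 3(i) follows from Lemma 3 and the next lemma, with $k=g$.

**Lemma 4.** *Let $\tau=d(1-s)<1$ and $\eta>0$. For all large $g$ there are $G\in\mathcal K_1$ and $G'\in\mathcal K_g$, of degree at most $g$ and equal at $z_0=1$, such that:*

- *$\mathcal E_\eta G(1-s,\dots,1-s)<0$;*
- *every monomial of degree at most $g-1$ has a positive coefficient in $\mathcal E_{\theta_0}G'$.*

*Proof.* Define

$$F=\sum_{S\subseteq\{0,\dots,d\}}(-1)^{|S|}\Big(d+1+\sum_{j\in S}(z_j-1)\Big)^g .$$

At $z_0=1$ the terms $S$ and $S\cup\{0\}$ cancel, so $F$ vanishes there.

Consider a monomial $z^a$ of degree $|a|$ that involves exactly $r$ variables, and let $\binom ga=g!/((g-|a|)!\prod_j a_j!)$. By inclusion-exclusion, its coefficient in $F$ is

$$(-1)^r\binom ga\,\mathrm{Sur}(g-|a|,\,d+1-r),$$

where $\mathrm{Sur}(u,v)$ counts the surjections from a $u$-set onto a $v$-set. Let

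$$c=\mathrm{Sur}(g,d+1)\sim(d+1)^g,\qquad G=c+(d-1+e_1)^g,\qquad G'=G-F/2 .$$

The coefficients of $G-F$ are nonnegative. For $r=0$ this follows from the choice of $c$, and for $r=1$ from the sign. For $r\ge2$ it follows from $\mathrm{Sur}(u,d+1-r)\le(d-1)^u$, with $0^0=1$. Thus $G'\in\mathcal K_g$ is an equal mixture of $G$ and $G-F$, which have the same observable law.

Under $G$, every vector of winners has positive mass. Vectors with a decoy win arise only from $(d-1+e_1)^g$. In that component the hypotheses are independent, and a target win is null with probability $1/d$. Under $G'$ this probability is therefore at least $1/(2d)>\theta_0$.

The vector with no decoy win has mass $c+d^g\sim(d+1)^g$, and

$$\partial_0G'(1,0,\dots,0)=gd^{g-1}+\frac g2\sum_{S\subseteq\{1,\dots,d\}}(-1)^{|S|}(d+1-|S|)^{g-1}\sim\frac g2(d+1)^{g-1}.$$

Given this vector, the null probability under $G'$ therefore tends to $1/(2d+2)>\theta_0$. This proves the second claim.

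Finally, $\mathcal E_\eta G(1-s,\dots,1-s)\le g(d+\tau)^{g-1}-\eta gc$. This is negative for large $g$ because $\tau<1$. ∎

### S.4 Proofs of Theorem 2 and Proposition 1

*Sufficiency in both statements.* Use the appropriate design from Section 2.3. Choose $\delta$ so that $\Delta>0$ and $\delta\alpha\le\eta$, and apply Theorem 1 with $B=2b/\Delta$. The hold-out design has nonnegative weights, so it also covers Proposition 1.

*Necessity in Theorem 2.* Let $s>1-1/d$. It suffices to treat $k=d+1$. Take $g,G,G'$ from Lemma 4 with $\eta=\theta_0$. We must change the level from $\theta_0$ to $\alpha$ and reduce the cluster size from $g$ to $d+1$.

Write $u=z_1+\dots+z_d$. For a univariate polynomial $f$, and $\phi(u)=f(1+u)$,

$$\mathcal E_\theta f(e_1)=(1+\theta u)\phi'(u)-\theta g\,\phi(u).$$

In particular,

$$\mathcal E_\alpha(1-\alpha+\alpha e_1)^r=\alpha(r-g)(1+\alpha u)^r .$$

This has two consequences. First, $G_0=(1-\alpha+\alpha e_1)^g$ satisfies $\mathcal E_\alpha G_0=0$. Second, every polynomial in $u$ of degree below $g$ equals $\mathcal E_\alpha f(e_1)$ for some $f$ of degree below $g$.

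Since $\mathcal E_{\theta_0}G$ is such a polynomial, we can choose $f$ with $\mathcal E_\alpha f(e_1)=\mathcal E_{\theta_0}G$. For $\kappa>0$ set

$$G_1=G_0+\kappa f(e_1),\qquad G_2=G_1+\kappa(G'-G).$$

These agree at $z_0=1$. Because $G'-G$ vanishes there, $\mathcal E_\theta(G'-G)$ does not depend on $\theta$. Hence

$$\mathcal E_\alpha G_1=\kappa\,\mathcal E_{\theta_0}G,\qquad\mathcal E_\alpha G_2=\kappa\,\mathcal E_{\theta_0}G'.\tag{5}$$

We claim that $G_1\in\mathcal K_1$ and $G_2\in\mathcal K_{d+1}$ for small $\kappa$. The polynomial $G_0$ contains each of $1,e_1,\dots,e_1^g$ with a positive coefficient, which proves the claim for $G_1$.

By the fundamental theorem of symmetric polynomials, $f(e_1)+G'-G$ is a linear combination of products of $e_1,\dots,e_{d+1}$, each of degree at most $g$. For $r\le d+1=k$ we have $0\preceq e_r\preceq e_1^r$. So any such product $\Pi$ of degree $r$ satisfies $0\preceq\Pi\preceq e_1^r$. For small $\kappa$, the terms of $G_0$ therefore absorb all the products that have negative coefficients. This proves the claim for $G_2$, and it is the only step that uses $k>d$.

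By (5) and Lemma 3(ii), RESET succeeds in the model $G_1$ at some level $\alpha'<\alpha$. By (5) and Lemma 4, in the model $G_2$ every hypothesis has conditional null probability greater than $\alpha$. A block has finitely many vectors of winners, so these probabilities have a minimum $\theta>\alpha$ that does not depend on $n$.

By Lemma 3(i), any procedure that controls the FDR on $\mathcal A_k$ has $P(R\ne\emptyset)\le\alpha/\theta$ in the model $G_1$. Definition 1 therefore fails for $\eta<1-\alpha/\theta$. ∎

*Necessity in Proposition 1.* Let $\tau=d(1-s)<1$, and choose $\lambda>0$ with

$$\frac{1+\tau}{\lambda+1+\tau}<\alpha<\theta:=\frac2{\lambda+2}.$$

Take the block model $G=\lambda+e_1^2$ with $g=2$. It gives mass $\lambda+1$ to $J=(0,0)$ and mass $1$ to every other vector. By Lemma 3(ii) and the first inequality, RESET succeeds at a level below $\alpha$.

The following mixture gives the same masses and satisfies Assumption 1(a) with $k=2$.

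- Both hypotheses form one true null cluster. Each $(j,j)$ has mass $1$, and each $(j,j')$ with $j\ne j'$ has mass $\theta$.
- The first is a true null and the second is a winning false null. Each $(j,0)$, for $0\le j\le d$, has mass $1-\theta$. The same component is also included with the two hypotheses exchanged.
- Both are false nulls. Each $(j,j')$ with distinct nonzero entries has mass $1-\theta$, and $(0,0)$ has mass $\lambda-2(1-\theta)\ge0$.

Given $(0,0)$, each hypothesis is null with probability $(2-\theta)/(\lambda+1)=\theta$. Given any other vector, the first component shows that this probability is at least $\theta$. Lemma 3(i) completes the proof as before. ∎

### S.5 Proof of Theorem 3(ii)

Let $k=d+1$ and $\sigma=\sum_jz_j^2=e_1^2-2e_2$, so that $\sigma\in\mathcal K_k$. Write $e_{\rm ev}=e_2+e_4+\cdots$ and $e_{\rm od}=e_3+e_5+\cdots$. Then

$$K:=\prod_{j=0}^d(1-z_j^2)=(1+e_{\rm ev})^2-(e_1+e_{\rm od})^2=1-\sigma+U-U',$$

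where $U=e_{\rm ev}^2+2(e_{\rm ev}-e_2)$ and $U'=2e_1e_{\rm od}+e_{\rm od}^2\in\mathcal K_k$.

Comparing coefficients gives $e_r\preceq e_2e_1^{r-2}$ for $2\le r\le k$, and $e_r\preceq e_2^2e_1^{r-4}$ for $4\le r\le k$. Hence $U\preceq e_2^2\,q(e_1)$ for a polynomial $q$ that depends only on $d$, has nonnegative coefficients and has degree at most $2k-4$. The binomial expansion of $e_1^{2t+4}=(\sigma+2e_2)^{t+2}$ gives $t^2e_2^2\sigma^t\preceq e_1^{2t+4}$. Therefore, for $t\ge1$,

$$U\sigma^t\preceq t^{-2}e_1^{2t+4}q(e_1).\tag{6}$$

For a large integer $h$, let $g=2h^2+2k$. All sums over $t$ below run from $h$ to $h^2-1$. Define

$$G=e_1^{2h}+\sum_t t^{-2}e_1^{2t+4}q(e_1)+h^{-1/2}e_1^g,\qquad G'=G-K\sum_t\sigma^t .$$

Both have degree at most $g$, they agree at $z_0=1$, and $G\in\mathcal K_1$. Telescoping gives

$$G'=\sigma^{h^2}+(e_1^{2h}-\sigma^h)+\sum_t\big(t^{-2}e_1^{2t+4}q(e_1)-U\sigma^t\big)+U'\sum_t\sigma^t+h^{-1/2}e_1^g .$$

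By (6) and $\sigma\preceq e_1^2$, each summand lies in $\mathcal K_k$.

Write $G=\sum_rc_re_1^r+h^{-1/2}e_1^g$. As $h\to\infty$, we have $\sum_rc_r=1+O(1/h)$ and $\sum_r rc_r=O(h)$. We consider two cases.

*The vector with no decoy win* has mass $1+o(1)$. Given this vector, the expected fraction of true nulls under $G$ is $O(h/g+h^{-1/2})=o(1)$. Under $G'$, the term $\sigma^{h^2}$ alone gives it mass $1$, with $2h^2=(1-o(1))g$ true nulls. So under $G'$ each hypothesis is null with conditional probability $1-o(1)$.

*A given vector with a decoy win* receives mass at most $c_rr/g$ from $c_re_1^r$, because the position of that decoy win must be among the $r$ true nulls. Its total mass is thus $h^{-1/2}+O(1/h)$, uniformly over such vectors. Under $G'$, mass $h^{-1/2}$ comes from the last term, in which every hypothesis is null. Again the conditional null probability is $1-o(1)$.

Fix $h$ so large that $\mathcal E_\eta G(0,\dots,0)<0$ and all conditional null probabilities under $G'$ are at least $1-\eta$. By continuity, $\mathcal E_\eta G(1-s,\dots,1-s)<0$ for $s$ close to one. Lemma 3 gives the result. ∎

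### S.6 Proof of Theorem 4

*Upper bounds.* We use uniform convergence [20, Theorem 6.8]: there is an absolute constant $C_0$ such that, for a class of VC dimension at most $p$ and at least $C_0p/\zeta^2$ i.i.d. draws, all empirical frequencies are within $\zeta$ of their probabilities with probability at least $0.99$. Take $\zeta=\alpha/224$ and $\delta=1/2$.

For $d\ge2$, use RESET-X with rates and weights both equal to $(0,\dots,0,1)$, and set $n=m$. The learner sees the wins of databases $1,\dots,d-1$.

For $d=1$, set $n=\lfloor\zeta m/k\rfloor$ and show the learner the decoy wins among the first $n$ hypotheses. Rank all $m$ hypotheses, and apply (2) with $w_1=1$ and with $b+kn$ in place of $b$. To see that this controls the FDR, repeat the proof of Theorem 1(i) with $\varepsilon_1=1$. Add to $\mathcal G$ the winners in all clusters that meet the first $n$ hypotheses, and remove those clusters from $I$. They contribute at most $kn$ false discoveries, so (4) holds with the larger offset.

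In both cases the learner considers the sets in $\mathcal C$ that contain no decoy win shown to it. It chooses one, $\widehat C$, containing the most hypotheses, and ranks its members first.

A true null among the first $n$ hypotheses is shown as a decoy win with probability at least $1/3$. For $c_2$ large, the following statements therefore hold together with probability at least $0.97$.

- We have $\mu(\widehat C\setminus C^*)\le3\zeta$, by uniform convergence on the first $n$ hypotheses.
- The set $\widehat C$ contains at most $4\zeta m$ true nulls, by uniform convergence on all $m$.
- There are at least $0.4m$ false nulls.

Since $C^*$ was a candidate, $\widehat C$ then contains at least $(0.4-4\zeta)m\ge m/4$ target wins. At the end of $\widehat C$, the left side of (2), including the extra offset, is at most $7\zeta m+b=\alpha m/32+O(k)$. The right side is at least $\alpha m/16$. So for $c_2$ large all these target wins are reported.

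*Lower bounds.* Let $\mu$ be uniform on $p$ points shattered by $\mathcal C$, and let $C^*$ contain each of them independently with probability $1/2$. Then $\mu(C^*)\ge1/2$ with probability at least $1/2$. So in this mixture, a procedure that learns $\mathcal C$ has $P(|R|\ge m/4)\ge0.45$. Call the hypotheses that share a feature value a *cell*.

Suppose that, in some model in $\mathcal A_k$ with the same observable law, all but $Z$ hypotheses have conditional null probability at least $\theta$. In that model,

$$\mathrm{FDR}\ge\theta\,E\Big[\Big(1-\frac Z{|R|}\Big)1_{\{|R|\ge m/4\}}\Big]\ge\theta\Big(0.45-\frac{4EZ}m\Big).\tag{7}$$

Take $c_1=1/50$.

Let $d=1$ and $m\le c_1kp$. Given the features, the cells independently follow Model I of Section 2.2. In each cell of size at most $k$, switch to Model II independently with probability $1/2$. This preserves the observable law and gives a model in $\mathcal A_k$.

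In such a cell, of size $v$, the conditional null probability is at least $1/2$ if there is a decoy win. Otherwise it equals

$$\frac{1/8+2^{-v-2}}{1/2+2^{-v-1}}\ge\frac14 .$$

Let $Z$ count the hypotheses in cells larger than $k$. By Markov's inequality, $EZ/m\le m/(kp)\le c_1$. Now (7) gives FDR $\ge0.37/4>\alpha$.

Let $d\ge2$ and $m\le c_1(k+p)$. Then $m\le2c_1p$ or $m\le k$.

If $m\le2c_1p$, use the mixture itself. A hypothesis alone in its cell is null with conditional probability at least $1/(d+2)$. The number $Z$ of other hypotheses satisfies $EZ/m\le m/p\le2c_1$. So (7) gives FDR $\ge0.29/(d+2)>\alpha$.

If $m\le k$, let $\mu$ instead be a point mass in a nonempty $C^*$. Every hypothesis is then a target win, and the procedure reports a nonempty list with probability at least $0.9$. When all $m$ hypotheses form one cluster of true null duplicates, the same data occur with probability $1/(d+1)$. In that model the FDR is at least $0.9/(d+1)>\alpha$. ∎
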